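# Three Symmetries, Three Layers: A Short Proof of Universality for Triple-Symmetry Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple-symmetry networks process a feature matrix and a label matrix while respecting permutations of nodes, features, and labels. Finkelshtein, Ceylan, Bronstein, and Levie proved that these networks are universal on symmetric compact sets that avoid an exclusion set. Their proof passes through several stages of invariant theory. We give a proof of about one page. The key step is to multiply each input matrix on both sides by Vandermonde matrices built from the row sums and column sums. Outside the exclusion set, the result determines the input up to symmetry, and each of its entries is a pooled monomial. We obtain the full theorem with three layers, and we show that two layers do not suffice in general.

## 1 Introduction

A model that transfers between node classification tasks should not depend on how a dataset orders its nodes, features, or classes. Finkelshtein et al. (2025) turn this requirement into an architecture, the *triple-symmetry network* (TSNet), and use it to build graph foundation models. Their main theorem (their Theorem 4.3) says that TSNets approximate every continuous function with the required symmetries, on compact sets without ties among the row sums or among the column sums.

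The proof occupies an appendix of thirteen subsections. It treats the column symmetries first and the row symmetry second, using multisymmetric polynomials at both stages. This suggests a question: *can one explicit formula handle all three symmetries?*

**Contributions.** We show that it can. Let $X$ and $Y$ be the feature and label matrices, $r$ their joint row sums, and $s$ and $t$ their respective column sums. Writing $V(\cdot)$ for the Vandermonde matrix, we use

$$P=V(r)\,X\,V(s)^\top,\qquad Q=V(r)\,Y\,V(t)^\top .$$

- **An explicit descriptor.** The first rows and columns of $P$ and $Q$ give the power sums of $r,s,t$, and so determine these vectors up to order. Inverting the Vandermonde matrices then recovers $X$ and $Y$. The exclusion set is exactly the set where one of these matrices is singular (Lemma 4.1).
- **A short proof of universality.** We deduce the theorem of Finkelshtein et al. for all dimensions and with the same exclusion set, using none of their lemmas (Theorem 4.2). Its fully equivariant version follows (Corollary 4.3).
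- **The optimal depth.** Our network has three layers, and this number cannot be lowered in general (Proposition 4.4).

## 2 Background: Matrices, Groups, and Equivariance

**Matrices and sums.** Fix positive integers $N,F,C$, and write $[N]=\{1,\dots,N\}$. An input is a matrix $Z=(X,Y)\in\mathbb R^{N\times(F+C)}$ with *feature block* $X\in\mathbb R^{N\times F}$ and *label block* $Y\in\mathbb R^{N\times C}$. We call its positions *cells*. Its row sums and column sums are

$$r_n=\sum_{f=1}^F X_{n,f}+\sum_{c=1}^C Y_{n,c},\qquad s_f=\sum_{n=1}^N X_{n,f},\qquad t_c=\sum_{n=1}^N Y_{n,c}.$$

Primes denote the corresponding quantities for a second input $Z'$. For $x\in\mathbb R^D$, the *Vandermonde matrix* $V(x)\in\mathbb R^{D\times D}$ has entries $V(x)_{a,i}=x_i^a$ for $0\le a<D$ and $i\in[D]$, where $0^0=1$.

**Groups and equivariance.** An element $g=(\alpha,\beta,\gamma)$ of $G=S_N\times S_F\times S_C$ acts on $Z$ by moving feature cell $(n,f)$ to $(\alpha(n),\beta(f))$ and label cell $(n,c)$ to $(\alpha(n),\gamma(c))$. A set $\mathcal K$ of inputs is *symmetric* if $g\cdot\mathcal K=\mathcal K$ for all $g\in G$. On such a set, a function $q:\mathcal K\to\mathbb R^{N\times C}$ is *$(S_N\times S_C)$-equivariant and $S_F$-invariant* if

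$$q(g\cdot Z)_{\alpha(n),\gamma(c)}=q(Z)_{n,c}\qquad\text{for all } g,Z,n,c. \tag{1}$$

**The exclusion set.** As in Finkelshtein et al. (2025), $\mathcal E$ is the set of inputs for which at least one of the vectors $r,s,t$ has two equal coordinates.

## 3 Related Work

**Networks on sets.** Zaheer et al. (2017) encode a multiset of numbers by its power sums, and so write invariant functions as $\rho(\sum_i\phi(x_i))$. Segol and Lipman (2020) show that one pooling layer between pointwise networks gives equivariant universality on sets. We use the same encoding for $r,s,t$, and our network has the same shape once these sums are computed.

**Universality outside an exclusion set.** The closest works are Finkelshtein et al. (2025) and its predecessor, Maron et al. (2020). We take two ideas from them. The first is to attach sums to the entries as identifiers and to exclude ties. The second is to factor the target through a *descriptor*, an invariant that separates orbits. Gelberg et al. (2025) and Dayan et al. (2026) prove theorems of this kind for networks acting on gradients and on weights.

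**Generic separating invariants.** Recovering numbers $y_i$ from the moments $\sum_i x_i^a y_i$, when the $x_i$ are distinct, is a classical use of Vandermonde matrices. It is closely related to the rationality of the field of multisymmetric functions (Mattuck, 1968). In machine learning, Tabaghi and Wang (2023) use identifiers to encode multisets and tensors, and Blum-Smith et al. (2024) construct small families of generically separating invariants for symmetric matrices. Our descriptor applies the classical device along both axes. Because its identifiers are row and column sums, it contains their power sums automatically.

**Separation and depth.** Pacini et al. (2025b) reduce equivariant universality to entry-wise separation, given sufficient depth or suitable readout layers. Applying such a result to TSNets still requires a separation argument. Ours yields an exact formula for the target, so we do not need the general reduction. Pacini et al. (2025a) establish limitations of shallow invariant networks, in the same spirit as Proposition 4.4.

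## 4 Universal Approximation With Three Layers

We first recall the architecture and then state the results. The proofs are in Appendices A and B.

### 4.1 Equivariant Layers

**Layers.** A hidden state holds a vector of channels in each cell. In each cell, a *layer* outputs a bias vector, shared by all cells, plus linear images of six vectors:

- the vector in the cell itself;
- the sums, within the cell's block, over its row, over its column, and over the whole block;
- the sums, within the other block, over the same row and over the whole block.

Each block has its own six weight matrices. These are the twelve terms in Proposition 4.1 of Finkelshtein et al. (2025), and we use the list only as a definition. A layer remains a layer if we precede it by a linear map, or follow it by an affine map, applied identically in every cell.

**Networks.** Fix a continuous non-polynomial activation $\sigma:\mathbb R\to\mathbb R$, applied coordinatewise. A $\mathrm{TSNet}_{\rm Eq}$ with $L$ layers is a composition $T^{(L)}\circ\sigma\circ\cdots\circ\sigma\circ T^{(1)}$ of layers $T^{(\ell)}$, with one input channel and one output channel. Following it by the projection $\Pi_C$ onto the label block gives a $\mathrm{TSNet}_{\rm LI}$.

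**Biases and activations.** Finkelshtein et al. display only the linear part of a layer. Biases and the assumption on $\sigma$ enter their proof through the classical approximation theorem (Theorem A.1 below), and we have made both explicit. Biases cannot be dropped from the statement. A ReLU network $\theta$ without them satisfies $\theta(2Z)=2\theta(Z)$, so it cannot approximate the constant $1$ at both $Z$ and $2Z$.

### 4.2 A Vandermonde Descriptor and the Universality Theorem

The matrices $P=V(r)XV(s)^\top\in\mathbb R^{N\times F}$ and $Q=V(r)YV(t)^\top\in\mathbb R^{N\times C}$, indexed from zero, have entries

$$P_{a,b}=\sum_{n,f}r_n^a\,X_{n,f}\,s_f^b,\qquad Q_{a,b}=\sum_{n,c}r_n^a\,Y_{n,c}\,t_c^b. \tag{2}$$

**Lemma 4.1.** *Let $Z,Z'\notin\mathcal E$. Then $(P,Q)=(P',Q')$ if and only if $Z'=g\cdot Z$ for some $g\in G$.*

This is the only lemma we need. It gives Theorem 4.3 of Finkelshtein et al. (2025), together with a bound on the depth.

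**Theorem 4.2.** *Let $\mathcal K\subset\mathbb R^{N\times(F+C)}$ be compact, symmetric, and disjoint from $\mathcal E$. Let $q:\mathcal K\to\mathbb R^{N\times C}$ be continuous, $(S_N\times S_C)$-equivariant, and $S_F$-invariant. For every $\varepsilon>0$, there is a three-layer $\mathrm{TSNet}_{\rm LI}$ $\theta$ with*

$$\sup_{Z\in\mathcal K}\|\theta(Z)-q(Z)\|_\infty<\varepsilon .$$

We also recover their Lemma 4.2.

**Corollary 4.3.** *For $\mathcal K$ as above, three-layer networks in $\mathrm{TSNet}_{\rm Eq}$ uniformly approximate every continuous $G$-equivariant function $\mathcal K\to\mathbb R^{N\times(F+C)}$.*

The last statement is not needed for universality. It shows that the depth bound is sharp.

**Proposition 4.4.** *If $N\ge2$ and $F\ge4$, then Theorem 4.2 fails for networks with at most two layers, whatever their width and activation.*

**Relations to the literature.** The only earlier proof that we know of is in Appendix D of Finkelshtein et al. (2025). The table shows what happens to each of its steps.

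| Step in the original proof | In our proof |
|---|---|
| Approximate the target by equivariant polynomials | Not needed |
| Invoke the generation theorem for multisymmetric polynomials, and extend it to two blocks | Newton's identities |
| Decompose polynomials that are invariant under a stabilizer subgroup | Not needed |
| Obtain separating polynomials from invariant theory, and nest two descriptors | Formula (2) |
| Build networks for two special output entries, and reassemble the other entries | One formula for all label cells |
| Pass to a quotient space and invert a homeomorphism | One sentence using compactness |

## 5 Conclusion

The universality of TSNets comes down to the invertibility of three Vandermonde matrices. This explains the form of the exclusion set, gives a descriptor with as many coordinates as the input, and yields networks of optimal depth. Like the original theorem, our result concerns fixed $N,F,C$ and does not bound the hidden width. Quantitative versions of this argument would have to account for the conditioning of the Vandermonde matrices near $\mathcal E$.

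## A Proof of Theorem 4.2

**Proof strategy.** After proving Lemma 4.1, we proceed in three steps. **(i) Factoring the target.** We write $q(Z)_{n,c}$ as a continuous function $\rho$ of $(r_n,t_c,P,Q)$. **(ii) Computing the descriptor.** We obtain this vector from two layers and a monomial map $\phi$ applied in each cell. **(iii) Approximating by a TSNet.** We replace $\phi$ and $\rho$ by multilayer perceptrons (MLPs).

### A.1 Classical Facts

We use two facts from elementary algebra, for $x\in\mathbb R^D$.

- **Newton's identities.** The power sums $\sum_i x_i^k$ for $1\le k\le D$ determine the polynomial $\prod_i(z-x_i)$, and hence determine $x$ up to order.
- **The Vandermonde determinant.** We have $\det V(x)=\prod_{i<j}(x_j-x_i)$, so $V(x)$ is invertible exactly when the coordinates of $x$ are distinct.

By an *MLP* we mean a map $W\circ\sigma\circ A$ between Euclidean spaces, with $A$ affine and $W$ linear.

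**Theorem A.1** (Leshno et al., 1993). *Let $\sigma$ be continuous and non-polynomial. Every continuous function from a compact subset of $\mathbb R^D$ to $\mathbb R^M$ is a uniform limit of MLPs.*

This usual form follows from the version for functions defined on all of $\mathbb R^D$ by the Tietze extension theorem.

### A.2 The Proof of Lemma 4.1

An element of $G$ permutes $r,s,t$ along with the rows and columns, so it only reorders the terms of the sums in (2). Thus $(P,Q)$ is $G$-invariant.

Conversely, suppose that $(P,Q)=(P',Q')$. Setting $b=0$ or $a=0$ in (2) gives

$$P_{a,0}+Q_{a,0}=\sum_n r_n^{a+1},\qquad P_{0,b}=\sum_f s_f^{b+1},\qquad Q_{0,b}=\sum_c t_c^{b+1}.$$

These are the first $N$, $F$, and $C$ power sums of $r$, $s$, and $t$, respectively. By Newton's identities, $r',s',t'$ are rearrangements of $r,s,t$. After replacing $Z$ by a suitable $g\cdot Z$, which leaves $(P,Q)$ unchanged, we may assume that $(r,s,t)=(r',s',t')$. Then

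$$V(r)\,(X-X')\,V(s)^\top=0,\qquad V(r)\,(Y-Y')\,V(t)^\top=0 .$$

The three Vandermonde matrices are invertible because $Z'\notin\mathcal E$. Hence $Z=Z'$. $\square$

### A.3 The Proof of Theorem 4.2

**(i) Factoring the target.** On the compact space $\Omega=\mathcal K\times[N]\times[C]$, define the continuous map

$$d(Z,n,c)=(r_n,t_c,P,Q).$$

Suppose that $d(Z,n,c)=d(Z',n',c')$. By Lemma 4.1, $Z'=g\cdot Z$ for some $g=(\alpha,\beta,\gamma)$. Then $r'_{\alpha(n)}=r_n=r'_{n'}$, so $\alpha(n)=n'$ because $r'$ has distinct coordinates. In the same way, $\gamma(c)=c'$. Now (1) gives $q(Z')_{n',c'}=q(Z)_{n,c}$. There is therefore a function $\rho:d(\Omega)\to\mathbb R$ with

$$q(Z)_{n,c}=\rho\big(d(Z,n,c)\big).$$

It is continuous: for closed $B\subset\mathbb R$, the set $\rho^{-1}(B)$ is the image under $d$ of the compact set $\{(Z,n,c)\in\Omega: q(Z)_{n,c}\in B\}$, and so is closed.

**(ii) Computing the descriptor.** Let $T_{\rm sum}$ be the layer that writes $(X_{n,f},r_n,s_f)$ in feature cell $(n,f)$ and $(Y_{n,c},r_n,t_c)$ in label cell $(n,c)$. In every cell, apply the map

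$$\phi(z,u,v)=\Big(u,\;v,\;\big(u^a z\,v^b\big)_{0\le a<N,\ 0\le b<\max(F,C)}\Big).$$

Let $T_{\rm pool}$ be the layer whose output in each cell consists of

- the first two channels of that cell;
- the sum of channel $(a,b)$ over the feature block, for each $a<N$ and $b<F$;
- the sum of channel $(a,b)$ over the label block, for each $a<N$ and $b<C$.

By (2), label cell $(n,c)$ now holds $d(Z,n,c)$. Applying $\rho$ in each label cell gives the exact identity

$$q=\rho\circ\Pi_C\circ T_{\rm pool}\circ\phi\circ T_{\rm sum}\qquad\text{on }\mathcal K .$$

**(iii) Approximating by a TSNet.** By Theorem A.1, choose an MLP $\hat\rho=W\circ\sigma\circ A$ within $\varepsilon/2$ of $\rho$ on $d(\Omega)$. Choose also MLPs $\phi_k=W_k\circ\sigma\circ A_k$ that converge to $\phi$ uniformly on the compact set of triples produced by $T_{\rm sum}$ on $\mathcal K$. Applying these MLPs in every cell, put

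$$\begin{aligned}
\theta_k&=\Pi_C\circ\hat\rho\circ T_{\rm pool}\circ\phi_k\circ T_{\rm sum}\\
&=\Pi_C\circ W\circ\sigma\circ\big(A\circ T_{\rm pool}\circ W_k\big)\circ\sigma\circ\big(A_k\circ T_{\rm sum}\big).
\end{aligned}$$

The second line shows that $\theta_k$ is a three-layer $\mathrm{TSNet}_{\rm LI}$. Since $T_{\rm pool}$ is linear, the input to $\hat\rho$ in label cell $(n,c)$ converges to $d(Z,n,c)$ uniformly on $\Omega$. The map $\hat\rho$ is uniformly continuous on a compact neighborhood of $d(\Omega)$, so $\theta_k(Z)_{n,c}\to\hat\rho(d(Z,n,c))$ uniformly on $\Omega$. This limit is within $\varepsilon/2$ of $q(Z)_{n,c}$. Taking $\theta=\theta_k$ for large $k$ completes the proof. $\square$

## B Proofs of Corollary 4.3 and Proposition 4.4

**Proof of Corollary 4.3.** Split the target into its feature block $q_1$ and its label block $q_2$. Theorem 4.2 applies to $q_2$. It also applies to $q_1$ with the blocks exchanged, since the layers and $\mathcal E$ treat the two blocks alike. Run the first two layers of the resulting networks on disjoint channels. In the last layer, apply the first network's matrix $W$ on the feature block and the second network's on the label block. $\square$

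**Proof of Proposition 4.4.** Fix $(X,Y)\notin\mathcal E$, which is possible because $\mathcal E$ is a finite union of hyperplanes. With $e_i$ denoting standard basis vectors and $\lambda>0$, define the $N\times F$ matrices

$$U_1=\lambda(e_1-e_2)(e_1-e_2)^\top,\qquad U_2=\lambda(e_1-e_2)(e_3-e_4)^\top .$$

They have disjoint supports, and their row and column sums vanish. Hence the four inputs $Z^{ij}=(X+iU_1+jU_2,\,Y)$, for $i,j\in\{0,1\}$, have the same row and column sums in each block. The union $\mathcal K$ of their orbits is compact, symmetric, and disjoint from $\mathcal E$. For a function $h$ on $\mathcal K$, write

$$\Delta h=h(Z^{11})-h(Z^{10})-h(Z^{01})+h(Z^{00}).$$

On these four inputs, the output of the first layer in a given cell varies only through that cell's own entry. It therefore depends on at most one of $i$ and $j$, so $\Delta$ annihilates it both before and after $\sigma$ is applied. The second layer is affine, so $\Delta\theta=0$ for every $\mathrm{TSNet}_{\rm LI}$ $\theta$ with at most two layers.

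Let every entry of $q$ be the fourth power of the Frobenius norm $\|\cdot\|$ of the feature block. This function is continuous and satisfies (1). Choose $\lambda$ so large that $\delta_m=\|X+U_m\|^2-\|X\|^2$ is positive for $m=1,2$. Since the supports are disjoint,

$$\|X+iU_1+jU_2\|^2=\|X\|^2+i\delta_1+j\delta_2 .$$

Every entry of $\Delta q$ thus equals $2\delta_1\delta_2$. It follows that $\theta$ has error at least $\delta_1\delta_2/2$ on one of the four inputs. $\square$
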